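\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ecc}{\operatorname{ecc}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\hP}{\widehat P}

\title{On the Role of Triangles in Optimal Laplacians for Synchronizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to place nonnegative weights on a prescribed network of $N$ agents so that its Laplacian has spectrum $\{0,1,\dots,1\}$, and hence zero normalized spread. Dieci, Elia and Pugliese classified the tridiagonal Laplacians with this spectrum, and found that they have at most two leaders. We show that the reason is the absence of triangles. Namely: (i) we extend the classification to all Laplacians whose digraph has no directed triangle, and (ii) we prove that a $2$-connected graph carries a Laplacian with this spectrum, and with every link active in both directions, if and only if it contains a triangle. For a path with one chord, the same is possible exactly when the chord bypasses a single node and this node is central. Finally, for bandwidth $2\le b<N$ and all arcs of the band active, we prove that the least possible size of the largest Jordan block lies between $\lceil (N-1)/b\rceil$ and $\lceil (N-1)/(b-1)\rceil$.
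\end{abstract}

\section{Introduction}\label{intro}
Our concern is with $N\ge2$ identical agents under diffusive coupling,
\begin{equation}\label{Network}
\dot\x_i=\f(\x_i)+\sum_{j\ne i}a_{ij}E(\x_j-\x_i),\quad i=1,\dots,N,
\end{equation}
where the matrix $E$ selects the interacting components and the weights $a_{ij}\ge0$ are ours to choose. The {\sl Laplacian} $L=(l_{ij})$ has off-diagonal entries $l_{ij}=-a_{ij}$ and zero row sums; it need not be symmetric. We write $\lambda_1=0,\lambda_2,\dots,\lambda_N$ for its eigenvalues.

The {\sl digraph} of a square matrix has an arc $(i,j)$ for each nonzero entry with $i\ne j$. For $L$, such an arc means that $i$ {\sl listens to} $j$. The available links form a connected undirected graph $G$. We say that $L$ is {\sl supported on} $G$ if all its arcs lie on edges of $G$, and that $L$ {\sl fills} $G$ if, in addition, every edge carries both of its arcs.

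\subsection{The MSF and the spread}
The Master Stability Function (MSF) of Pecora and Carroll \cite{PC} reduces transversal stability of a synchronous solution of \eqref{Network} to the requirement that $\lambda_2,\dots,\lambda_N$ lie in the region where the MSF is negative. The most favorable case is that in which these eigenvalues coincide \cite{NM2006}; equivalently, the normalized spread of \cite{NM2010} vanishes. A rescaling of $L$ then moves all of them to any desired point of the positive real axis.

\begin{definition}
A Laplacian is \emph{optimal} if its spectrum, with multiplicities, is $\{0,1,\dots,1\}$.
\end{definition}

Nishikawa and Motter \cite{NM2006} showed that rooted acyclic networks with normalized inputs are optimal, so that every connected $G$ supports an optimal Laplacian. Optimal unweighted digraphs, with freely located arcs, are studied in \cite{NM2010,FishSun,LUL}. For a prescribed structure, the closest work is that of Dieci, Elia and Pugliese \cite{DEP}. Their main result, \cite[Theorem 1]{DEP}, is that the optimal tridiagonal Laplacians consist of one leader, or two adjacent ones, driving directed chains. For bandwidth $b\ge2$ they give a sufficient condition, with at most $b+1$ leaders, and a $4\times4$ example showing that it is not necessary.

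This leaves two questions. How far does the tridiagonal classification extend? And when can a network be optimal if none of its links may be switched off? Theorem \ref{thm:free} extends the classification to every digraph without directed triangles. Theorem \ref{thm:main} answers the second question for all $2$-connected graphs: one triangle, anywhere in the graph, is necessary and sufficient.

\subsection{The transient}
For optimal $L$, let $m(L)$ be the size of the largest Jordan block for the eigenvalue $1$. When the master stability equation is uniformly exponentially stable, linearized transversal perturbations are bounded by a decaying exponential times a polynomial of degree $m(L)-1$; see \cite[Section I-B]{DEP}. One therefore wants $m(L)$ small. For bandwidth $b$, the matrices of \cite{DEP} have $m(L)$ close to $N/(2b)$, but for large $N$ they leave most arcs of the band unused. Theorem \ref{thm:band} locates the least value of $m(L)$, when $b\ge2$ and all arcs are active, between $\lceil (N-1)/b\rceil$ and $\lceil (N-1)/(b-1)\rceil$.

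Section \ref{Free} treats networks without triangles, Section \ref{Tri} those with a triangle, and Section \ref{Band} the banded case. Section \ref{Ex} contains two examples.

\section{Triangle-free Laplacians with $\lambda_2=\ldots=\lambda_N=1$}\label{Free}

A real matrix is {\sl Metzler} if its off-diagonal entries are nonnegative. We use the Perron--Frobenius theorem in the following form \cite{BP}. An irreducible Metzler matrix has a simple real eigenvalue with positive left and right eigenvectors. This eigenvalue strictly exceeds the real part of every other eigenvalue, and of every eigenvalue of a proper principal submatrix.

Below, $M[S]$ is the principal submatrix of $M$ on the index set $S$, and $\ones$ is the vector of ones. We begin with an elementary reduction.

\begin{lemma}\label{lem:leaders}
A Laplacian $L$ is optimal if and only if there is a nonempty set $S$ of nodes such that
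\begin{enumerate}[label=\roman*)]
\item no node in $S$ listens to a node outside $S$;
\item the nodes outside $S$ span no directed cycle, and $l_{ii}=1$ for $i\notin S$;
\item $L[S]$ is either $[0]$, or irreducible and optimal.
\end{enumerate}
\end{lemma}
\begin{proof}
Order the strongly connected components so that $L$ is block triangular. Some component $S$ has no outgoing arc, and $L[S]$ has zero row sums. If $L$ is optimal, then $S$ is unique, iii) holds, and every other diagonal block has $1$ as its only eigenvalue. By Perron--Frobenius, applied to the negative of such a block, this eigenvalue is simple. So the block is $[1]$, which gives ii). The converse follows from the block triangular form.
\end{proof}

We call the nodes in $S$ {\sl leaders} and the others {\sl followers}.

\begin{theorem}\label{thm:free}
Let $L$ be a Laplacian whose digraph has no directed cycle of length three. Then $L$ is optimal if and only if i) and ii) of Lemma \ref{lem:leaders} hold for a set $S$ of one or two nodes, with
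\begin{equation}\label{eq:core}
L[S]=[0]\quad\text{or}\quad L[S]=\bmat{t&-t\\t-1&1-t},\ \ 0<t<1.
\end{equation}
\end{theorem}
\begin{proof}
Sufficiency follows from Lemma \ref{lem:leaders}. Let $L$ be optimal, with leaders $S$, and put $B=I-L[S]$. Then $\tr B^2=\tr B^3=1$. Define a real symmetric matrix $C$ by
\[
c_{ii}=b_{ii},\qquad c_{ij}=\sqrt{b_{ij}b_{ji}}\quad(i\ne j).
\]
Clearly $\tr C^2=\tr B^2$. Now compare $b_{ij}b_{jk}b_{ki}$ with $c_{ij}c_{jk}c_{ki}$. If two indices coincide, the two products are equal. If the indices are distinct, both vanish, since there is no directed triangle. Hence $\tr C^3=\tr B^3$.

The eigenvalues $\mu_i$ of $C$ are real, and $\sum\mu_i^2=\sum\mu_i^3=1$. Thus $|\mu_i|\le1$ and $\sum\mu_i^2(1-\mu_i)=0$. So one eigenvalue is $1$ and the others are $0$, that is, $C=zz^T$ for a unit vector $z$.

Let $Z$ be the support of $z$. For distinct $i,j\in Z$ we have $c_{ij}\ne0$, so both arcs between $i$ and $j$ are present. Therefore $|Z|\le2$. It follows that $B[Z]$ and $C[Z]$ have the same characteristic polynomial, and $1$ is an eigenvalue of $B[Z]$. By Perron--Frobenius, $B[Z]$ is not a proper submatrix of $B$. Hence $S=Z$. Finally, an irreducible $2\times2$ Laplacian with trace $1$ has the form \eqref{eq:core}.
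\end{proof}

\begin{remark}
On a path, a follower must listen to its neighbor on the side of the leaders, and by acyclicity to nobody else. So Theorem \ref{thm:free} contains \cite[Theorem 1]{DEP}. It also covers all trees, rings of length at least four, rectangular grids and hypercubes. The idea of using traces comes from \cite{DEP}, where $\tr L$ and $\tr L^2$ are used.
\end{remark}

The least size of the largest Jordan block can be found on any graph. Let $\ecc(v)$ be the largest distance in $G$ from $v$ to another node. In the next result, the lower bound is the argument of \cite[Theorem 7]{DEP} with graph distance in place of bandwidth, and the construction in ii) is an oriented spanning tree as in \cite{NM2006}.

\begin{theorem}\label{thm:radius}
Among the optimal Laplacians supported on a connected graph $G$:
\begin{enumerate}[label=\roman*)]
\item $m(L)\ge\ecc(v)$ for every leader $v$ of $L$;
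\item the least value of $m(L)$ is $\min_v\ecc(v)$;
\item if zero rows are excluded, the least value is the minimum of $\max\{\ecc(u),\ecc(v)\}$ over the edges $\{u,v\}$ of $G$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $A=I-L$, and let $w^TL=0$, $w^T\ones=1$. By Lemma \ref{lem:leaders} and Perron--Frobenius, $w$ is positive on the leaders and zero elsewhere. Also, $m(L)$ is the least $m$ with $A^m=\ones w^T$. For this $m$ and a leader $v$, we have $(A^m)_{iv}\ne0$ for all $i$, so every node is within distance $m$ of $v$. This proves i).

For ii), take a single leader $v$, and let every other node listen with weight $1$ to a neighbor closer to $v$. Then $A^{\ecc(v)}=\ones e_v^T$.

If there is no zero row, there are two adjacent leaders, and i) gives the lower bound in iii). Conversely, given an edge $\{u,v\}$, use \eqref{eq:core} on it with $t=\frac12$, so that $w=\frac12(e_u+e_v)$. Let the {\sl level} of a node be its distance from $\{u,v\}$. A follower of level $j$ which is strictly closer to one leader listens, with weight $1$, to the next node on a shortest path to that leader. That node is again strictly closer to the same leader. So the row of the follower is $e_u^T$ or $e_v^T$ in $A^j$, and it is $w^T$ in $A^{j+1}$. Note that $j+1$ is its distance from the other leader.

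A follower of level $j$ which is equidistant from $u$ and $v$ listens, with weight $1$, to an equidistant neighbor of level $j-1$, if there is one. Otherwise it has two neighbors of level $j-1$, one strictly closer to $u$ and one to $v$, and it listens to each with weight $\frac12$. By induction on $j$, its row in $A^j$ is $w^T$. Since $w^TA=w^T$, we get $A^m=\ones w^T$ for $m=\max\{\ecc(u),\ecc(v)\}$.
\end{proof}

\section{Irreducible Laplacians with $\lambda_2=\ldots=\lambda_N=1$}\label{Tri}

One might expect a single triangle to allow for only a few more leaders. We now show that, in a $2$-connected graph, it allows all $N$ nodes to be leaders.

We may disregard row sums during the construction. Indeed, let $M$ be an irreducible Metzler matrix with spectrum $\{\lambda,0,\dots,0\}$, $\lambda>0$, and let $D$ be the diagonal matrix formed from its positive right eigenvector. Then
\begin{equation}\label{eq:normalize}
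L=I-\lambda^{-1}D^{-1}MD
\end{equation}
is an optimal Laplacian with the same digraph as $M$. Its Jordan blocks for the eigenvalue $1$ have the same sizes as those of $M$ for the eigenvalue $0$.

\begin{definition}
A \emph{tripod} in a digraph on $N$ nodes consists of a directed triangle on nodes $v_1,v_2,v_3$ and of three disjoint trees $T_i\ni v_i$ which together cover all nodes, each tree edge being present in both directions. A tree may be a single node. The tripod is \emph{balanced} if each $T_i$ has at most $N/2$ nodes.
\end{definition}

We need two lemmas. An {\sl interlacing pair of degree $n\ge1$} is a pair $(P,\hP)$ of monic polynomials of degrees $n$ and $n-1$, with simple real roots, such that a root of $\hP$ lies strictly between any two consecutive roots of $P$. The first lemma is due to Duarte \cite{Duarte}. We recall the construction because we need its smoothness.

\begin{lemma}\label{lem:tree}
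Let $T$ be a tree on $n$ nodes with root $v$, and let $(P,\hP)$ be an interlacing pair of degree $n$. There is a symmetric Metzler matrix $M$ with graph $T$ and characteristic polynomial $P$, such that deleting row and column $v$ gives characteristic polynomial $\hP$. Moreover, $M$ can be chosen to depend smoothly on $(P,\hP)$.
\end{lemma}
\begin{proof}
The case $n=1$ is clear. For $n>1$, let $\mu_1<\dots<\mu_{n-1}$ be the roots of $\hP$. By interlacing,
\begin{equation}\label{eq:pf}
\frac{P(x)}{\hP(x)}=x-d-\sum_{j=1}^{n-1}\frac{r_j}{x-\mu_j},\qquad r_j>0.
\end{equation}
Fix a partition of $\{1,\dots,n-1\}$ into sets $I_c$, one for each child $c$ of $v$, with $|I_c|$ equal to the size of the branch at $c$. Write
\[
\sum_{j\in I_c}\frac{r_j}{x-\mu_j}=\gamma_c\frac{\hP_c(x)}{P_c(x)},\qquad \gamma_c=\sum_{j\in I_c}r_j,
\]
where $P_c=\prod_{j\in I_c}(x-\mu_j)$. The left side vanishes between consecutive poles, so $(P_c,\hP_c)$ is an interlacing pair. Realize it on the branch at $c$ by induction, and set $m_{vv}=d$, $m_{vc}=m_{cv}=\sqrt{\gamma_c}$. Deleting $v$ leaves the characteristic polynomial $\prod_cP_c=\hP$. The Schur complement of $xI-M$ onto $v$ is the right side of \eqref{eq:pf}, so $\det(xI-M)=P$. Every step is smooth, since all roots involved are simple.
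\end{proof}

The second lemma is the key step. The case $k=3$ is used here, and the case $k=2$ in Section \ref{Band}.

\begin{lemma}\label{lem:poly}
Let $k\in\{2,3\}$, and let $n_1,\dots,n_k$ be positive integers with sum $n$ and $n_i\le1+\lceil (n-k)/2\rceil$. There are interlacing pairs $(P_i,\hP_i)$ of degrees $n_i$ such that the $P_i$ are pairwise coprime, all roots of the $\hP_i$ are positive, and
\begin{align}
P_1P_2+\hP_1\hP_2&=x^n&&\text{if }k=2,\label{eq:two}\\
P_1P_2P_3-\tfrac18\hP_1\hP_2\hP_3&=x^{n-1}(x-1)&&\text{if }k=3.\label{eq:three}
\end{align}
\end{lemma}
\begin{proof}
Put $q=n-k$. Let $g=x^2$, $\beta=-1$ if $k=2$, and $g=x^2(x-1)$, $\beta=\frac18$ if $k=3$. For small $\delta>0$ define
\[
V(x)=\prod_{j=1}^q(x-\delta j),\qquad U(x)=x^qg(x)+\beta V(x).
\]
We will show that $U$ has simple real roots, and then factor $U=\prod P_i$ and $V=\prod\hP_i$ into interlacing pairs. This proves all the claims.

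As $\delta\to0$, $U$ tends to $x^q(g+\beta)$. The roots of $g+\beta$ are $\pm1$ if $k=2$, and $\frac12$, $\frac14(1\pm\sqrt5)$ if $k=3$. So $U$ has $k-1$ positive roots and one negative root which are simple and stay away from $0$. To find the others, let $V_0(y)=\prod_{j=1}^q(y-j)$. Coefficientwise,
\[
\frac{U(\delta y)}{\beta\delta^q}=V_0(y)-\frac{\delta^2}{|\beta|}\,y^{q+2}+O(\delta^3).
\]
Hence $U$ has simple real roots $\delta y_j$, $j=1,\dots,q$, with
\[
y_j=j+\frac{\delta^2j^{q+2}}{|\beta|\,V_0'(j)}+O(\delta^3).
\]
The sign of $V_0'(j)$ is $(-1)^{q-j}$. So $y_j>j$ for $q-j$ even, and $y_j<j$ for $q-j$ odd.

List the roots of $U$ and $V$ in decreasing order, writing $\mathsf u$ for a root of $U$ and $\mathsf v$ for a root of $V$. We obtain $k-1$ letters $\mathsf u$, then $q$ pairs $\mathsf{uv},\mathsf{vu},\mathsf{uv},\dots$, and a last $\mathsf u$. After regrouping, this word is
\begin{equation}\label{eq:word}
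\mathsf u^k\,(\mathsf{vvuu})^{\lfloor q/2\rfloor}\,(\mathsf{vu})^{q-2\lfloor q/2\rfloor}.
\end{equation}

We color its letters with colors $1,\dots,k$. The first $k$ letters get one color each. Let $c_1\le\dots\le c_q$ be the list in which color $i$ occurs $n_i-1$ times, and put $r=\lceil q/2\rceil$. No color occurs more than $r$ times, so $c_j\ne c_{j+r}$ for $j\le\lfloor q/2\rfloor$. In the $j$th block $\mathsf{vvuu}$, give one $\mathsf v$ and one $\mathsf u$ to each of the colors $c_j$ and $c_{j+r}$. If $q$ is odd, give the final $\mathsf{vu}$ to $c_r$. The letters of color $i$ now read $\mathsf u(\mathsf{vu})^{n_i-1}$. Take them as the roots of $P_i$ and $\hP_i$.
\end{proof}

\begin{theorem}\label{thm:tripod}
Every digraph $\Gamma$ containing a balanced tripod is the digraph of an optimal Laplacian.
\end{theorem}
\begin{proof}
Let $n_i$ be the size of $T_i$. Since $\lfloor N/2\rfloor=1+\lceil (N-3)/2\rceil$, Lemma \ref{lem:poly} applies with $k=3$, $n=N$. By Lemma \ref{lem:tree}, realize $(P_i,\hP_i)$ by a matrix $M_i$ on $T_i$ with root $v_i$. Let $M$ be $M_1\oplus M_2\oplus M_3$ with the entry $\frac12$ added on each arc of the directed triangle.

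The triangle is the only directed cycle of $M$ that meets more than one tree. So a nonzero term in the permutation expansion of $\det(xI-M)$ uses all three of its arcs or none, and
\begin{equation}\label{eq:det}
\det(xI-M)=P_1P_2P_3-\tfrac18\hP_1\hP_2\hP_3.
\end{equation}
By \eqref{eq:three}, this is $x^{N-1}(x-1)$.

It remains to activate the other arcs. Keep the $\hP_i$ fixed, and let the monic polynomials $P_i$ vary near their present values. Then $M$ varies smoothly and \eqref{eq:det} still holds. With $H$ the $0$--$1$ adjacency matrix of $\Gamma$, consider the map
\[
(P_1,P_2,P_3,\varepsilon)\mapsto\det(xI-M-\varepsilon H)
\]
into the monic polynomials of degree $N$. At $\varepsilon=0$, its derivative in the first three arguments is
\[
(Q_1,Q_2,Q_3)\mapsto Q_1P_2P_3+P_1Q_2P_3+P_1P_2Q_3,
\]
where $\deg Q_i<n_i$. If the right side is zero, then $P_i$ divides $Q_i$ by coprimality, so $Q_i=0$. Both spaces have dimension $N$, so the derivative is invertible. By the implicit function theorem, for small $\varepsilon>0$ we can choose the $P_i$ so that $M+\varepsilon H$ has characteristic polynomial $x^{N-1}(x-1)$. This matrix is Metzler and irreducible, and its digraph is $\Gamma$. Now apply \eqref{eq:normalize}.
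\end{proof}

\begin{remark}
The last step is the Jacobian method of \cite{Drew}. Monfared and Shader \cite{MS} combined this method with Duarte's construction for symmetric matrices. Symmetric matrices cannot serve here, since a symmetric optimal Laplacian must be $I-\frac1N\ones\ones^T$. The new ingredient is the identity \eqref{eq:three}.
\end{remark}

We come to our main result. Recall that a graph is {\sl $2$-connected} if it has at least three nodes and stays connected after the removal of any one node.

\begin{theorem}\label{thm:main}
For a $2$-connected graph $G$, the following are equivalent:
\begin{enumerate}[label=\roman*)]
\item some optimal Laplacian fills $G$;
\item some optimal Laplacian supported on $G$ has more than two leaders;
\item $G$ contains a triangle.
\end{enumerate}
\end{theorem}
\begin{proof}
If $L$ fills $G$, all nodes are leaders, so i) implies ii). By Theorem \ref{thm:free}, ii) implies iii).

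Let $v_1,v_2,v_3$ form a triangle. We use the $st$-numbering theorem \cite{LEC}: for any edge $\{v_1,v_2\}$ of a $2$-connected graph, the nodes can be ordered with $v_1$ first and $v_2$ last, so that every other node has both an earlier and a later neighbor. Reversing the order and exchanging $v_1$ and $v_2$ if needed, we may assume that $v_3$ is among the first $\lceil N/2\rceil$ nodes.

The last $\lfloor N/2\rfloor$ nodes induce a connected subgraph; let $T_2$ be a spanning tree of it. The first $\lceil N/2\rceil$ nodes also induce a connected subgraph, and it has a spanning tree containing the edge $\{v_1,v_3\}$. Deleting this edge leaves trees $T_1\ni v_1$ and $T_3\ni v_3$, each with at most $\lceil N/2\rceil-1$ nodes. So $G$, with all edges taken in both directions, contains a balanced tripod, and Theorem \ref{thm:tripod} gives i).
\end{proof}

When $G$ has cut nodes, the position of the triangle matters, because of the following obstruction.

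\begin{lemma}\label{lem:pendant}
Let $L$ be irreducible and optimal, and let $p<N$. Assume that the nodes $1,\dots,p$ form a path with arcs in both directions, and that no other arc meets the nodes $1,\dots,p-1$. Then $p\le N/2$.
\end{lemma}
\begin{proof}
Write $I-L=\smat{A_1&e_pr^T\\ ce_p^T&A_2}$, with $A_1$ of order $p$. Let $P$ and $\hP$ be the characteristic polynomials of $A_1$ and of its leading block of order $p-1$. Since $A_1$ is diagonally similar to an irreducible symmetric tridiagonal matrix, they form an interlacing pair. So $\hP(\mu)P'(\mu)>0$ at each root $\mu$ of $P$. Also $\mu<1$, by Perron--Frobenius. Taking a Schur complement,
\[
x^{N-1}(x-1)=P(x)\det(xI-A_2)-\hP(x)K(x),
\]
where $K=r^T\operatorname{adj}(xI-A_2)\,c$ has degree at most $N-p-1$.

Suppose $p>N/2$, and choose $\nu\in\{0,1\}$ with $N-1+\nu$ even. Then $2p\ge N+1+\nu$, so $p\ge2$ and $x^\nu K$ has degree at most $p-2$. Interpolate $x^\nu K$ at the roots of $P$. The coefficient of $x^{p-1}$ in Lagrange's formula gives
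\[
0=\sum_{P(\mu)=0}\frac{\mu^\nu K(\mu)}{P'(\mu)}
=\sum_{P(\mu)=0}\frac{\mu^{N-1+\nu}(1-\mu)}{\hP(\mu)P'(\mu)}.
\]
The terms on the right are nonnegative, and they are positive for $\mu\ne0$. Since $p\ge2$, this is a contradiction.
\end{proof}

In particular, a tripod whose trees are paths ending at the $v_i$ is the digraph of an optimal Laplacian if and only if it is balanced. So the bound $N/2$ in Theorem \ref{thm:tripod} cannot be raised. We can also say exactly when one extra link makes a fully active nearest-neighbor network optimal.

\begin{theorem}\label{thm:chord}
Let $\Gamma$ consist of the path $1,\dots,N$, with all arcs in both directions, and of one or both arcs between two nodes $i$ and $j\ge i+2$. Then $\Gamma$ is the digraph of an optimal Laplacian if and only if
\[
j=i+2\qquad\text{and}\qquad \frac N2\le i+1\le\frac N2+1.
\]
\end{theorem}
\begin{proof}
As $\Gamma$ is strongly connected and $N\ge3$, Theorem \ref{thm:free} requires a triangle, and so $j=i+2$. In that case $\Gamma$ contains a tripod whose trees are paths with $i$, $1$ and $N-i-1$ nodes. The inequalities say that it is balanced. They are sufficient by Theorem \ref{thm:tripod}, and necessary by Lemma \ref{lem:pendant} applied at both ends.
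\end{proof}

\section{Bandwidth $b\ge2$ Laplacians with all arcs active}\label{Band}

Let $G_{N,b}$ be the graph in which $i$ and $j$ are adjacent when $0<|i-j|\le b$. For $2\le b<N$ it is $2$-connected and contains a triangle, so some optimal Laplacian fills it. However, Theorem \ref{thm:main} says nothing about the Jordan blocks, and to control them we need a different construction.

Let $\mathcal P_s$ be the space of real $n\times n$ matrices whose entries vanish for $|i-j|>s$. Call $M\in\R^{n\times n}$ {\sl transversal} if
\begin{equation}\label{eq:trans}
\{MY-YM+X:\ Y\in\R^{n\times n},\ X\in\mathcal P_s\}=\R^{n\times n}.
\end{equation}
This is an open condition on $M$. It is a version, relative to the band, of the non-symmetric strong spectral property of \cite{FHLS}, and part ii) below is the argument behind the superpattern lemma given there.

\begin{lemma}\label{lem:trans}
Let $1\le s<n$.
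\begin{enumerate}[label=\roman*)]
\item If $M\in\mathcal P_s$ and $m_{ij}\ne0$ whenever $|i-j|=s$, then $M$ is transversal.
\item Let $M$ be transversal, and let $\Psi(X,\theta)$ be a smooth matrix function near $(M,0)$, with $\theta$ a finite-dimensional parameter and $\Psi(X,0)=X$. For all small $\theta$ there is $X_\theta\in M+\mathcal P_s$ such that $\Psi(X_\theta,\theta)$ is similar to $M$, and $X_\theta\to M$ as $\theta\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\tr(ZW)=0$ for all $W$ in the left side of \eqref{eq:trans}. Then $MZ=ZM$, and $z_{ij}=0$ for $|i-j|\le s$. Assume that $z_{ij}=0$ for $|i-j|<d$, where $d>s$. For $1\le i\le n-d$, the entry $(i,i+d-s)$ of $MZ=ZM$ reduces to
\[
m_{i,i-s}\,z_{i-s,i-s+d}=z_{i,i+d}\,m_{i+d,i+d-s},
\]
with the left side absent for $i\le s$. By induction on $i$, $z_{i,i+d}=0$. The same argument for the transposes gives $z_{i+d,i}=0$. By induction on $d$, $Z=0$, which proves i).

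For ii), consider $\Psi(X,\theta)-e^{-Y}Me^Y$ with $X\in M+\mathcal P_s$. It vanishes at $(X,Y,\theta)=(M,0,0)$, and its derivative in $(X,Y)$ is onto there by \eqref{eq:trans}. The implicit function theorem gives the claim.
\end{proof}

\begin{theorem}\label{thm:band}
Let $2\le b<N$. Every optimal Laplacian that fills $G_{N,b}$ has $m(L)\ge\lceil (N-1)/b\rceil$. There is one with
\[
m(L)=\left\lceil\frac{N-1}{b-1}\right\rceil,
\]
and it can be chosen so that $I-L$ is a stochastic matrix.
\end{theorem}
\begin{proof}
If $L$ fills $G_{N,b}$, then node $1$ is a leader, and the lower bound is Theorem \ref{thm:radius}\,i). For the construction, put $n=N-1$, $s=b-1$, $h=\lfloor n/2\rfloor$, and label the nodes of $G_{N,b}$, in their natural order, as
\[
1,\dots,h,\ 0,\ h+1,\dots,n.
\]
Let $\mathcal G$ be the set of pairs $(u,v)$ in $\{1,\dots,n\}^2$ with $u$ equal or adjacent to $v$. It contains all pairs with $|u-v|\le s$. For $1\le u\le n$, put $\rho(u)=\min\{|u-h|,|u-h-1|\}$. Then $u$ is adjacent to $0$ exactly when $\rho(u)\le s$. We first build a nilpotent matrix on the nodes $1,\dots,n$, and then use node $0$ to remove its negative entries.

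\emph{Step 1.} Apply Lemma \ref{lem:poly} with $k=2$, $n_1=h$, $n_2=n-h$. By Lemma \ref{lem:tree}, realize the two pairs by matrices $J_1$ and $J_2$ on the paths $1,\dots,h$ and $h+1,\dots,n$, with roots $h$ and $h+1$. Set
\[
J=(J_1\oplus J_2)+e_he_{h+1}^T-e_{h+1}e_h^T,\qquad M=J^s.
\]
By \eqref{eq:two}, $\det(xI-J)=x^n$. Since $J$ is tridiagonal and irreducible, it has a single Jordan block. So $M$ is nilpotent, and its largest Jordan block has size $\lceil n/s\rceil$. By Lemma \ref{lem:trans}\,i), $M$ is transversal.

The roots of $\hP_i$ are positive, so $J_i$ with its root deleted is positive definite. Hence all entries on the three diagonals of $J$ are positive, except possibly those of the block $J[\{h,h+1\}]$. A walk from $u$ to $v$ which uses an entry of this block has length at least $\rho(u)+\rho(v)+1$. Let
\[
\mathcal B=\{(u,v):\ \rho(u)+\rho(v)\le s-1\}.
\]
Pairs in $\mathcal B$ satisfy $|u-v|\le s$, and expanding $J^s$ over walks gives
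\begin{equation}\label{eq:pos}
m_{uv}>0\quad\text{if } |u-v|\le s\text{ and }(u,v)\notin\mathcal B.
\end{equation}

\emph{Step 2.} For $0<\kappa<1$, define $z\in\R^n$ by $z_u=\kappa^{2\rho(u)-s+1/2}$ if $\rho(u)\le s$, and $z_u=0$ otherwise. Then
\begin{equation}\label{eq:z}
z_uz_v\ge1/\kappa\ \text{ on }\mathcal B,\qquad 0\le z_uz_v\le\kappa\ \text{ off }\mathcal B.
\end{equation}
Define a matrix $W$ by
\[
w_{uv}=\begin{cases}
0,&|u-v|\le s,\\
\kappa-z_uz_v,&|u-v|>s,\ (u,v)\in\mathcal G,\\
-z_uz_v,&(u,v)\notin\mathcal G.
\end{cases}
\]
By \eqref{eq:z}, $W\to0$ as $\kappa\to0$. Lemma \ref{lem:trans}\,ii), with $\Psi(X,W)=X+W$, gives a matrix $M'\in W+\mathcal P_s$ which is similar to $M$ and tends to $M$ as $\kappa\to0$. By \eqref{eq:pos} and \eqref{eq:z}, we can fix $\kappa$ so small that $M'$ is transversal, and that $M'+zz^T$ is positive on $\mathcal G$ and zero elsewhere.

\emph{Step 3.} Listing node $0$ first, consider
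\[
F(X,\eta)=\bmat{1&z^T\\ \eta z&\eta(X+zz^T)}.
\]
For $\xi\in\R^n$ put $\Phi=X+z(z-\xi)^T$. Multiplying out, we see that
\begin{equation}\label{eq:inv}
F(X,\eta)\bmat{-\xi^T\\ I}=\bmat{-\xi^T\\ I}\eta\Phi
\end{equation}
holds if and only if $\xi^T-z^T-\eta\,\xi^T\Phi=0$. For $\eta=0$ this equation has the solution $\xi=z$, and its derivative in $\xi$ is the identity. So near $(M',0)$ it has a smooth solution $\xi(X,\eta)$, and the resulting $\Phi(X,\eta)$ satisfies $\Phi(X,0)=X$.

By Lemma \ref{lem:trans}\,ii), for small $\eta>0$ there is $X\in M'+\mathcal P_s$, close to $M'$, with $\Phi(X,\eta)$ similar to $M'$, and hence to $M$. The matrix $X+zz^T$ is still positive on $\mathcal G$ and zero elsewhere. So $F=F(X,\eta)$ is nonnegative, and its digraph is $G_{N,b}$ with all arcs. By \eqref{eq:inv}, $F$ acts as $\eta\Phi$ on an invariant subspace of dimension $n$. From the trace, its remaining eigenvalue is $\lambda=1+\eta\,\xi^Tz$, which is positive for small $\eta$. Therefore $F$ is similar to $[\lambda]\oplus\eta M$, and \eqref{eq:normalize} applied to $F$ gives the required Laplacian.
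\end{proof}

\begin{remark}
We do not claim the matrix $J$ of Step 1 as new; see \cite{Drew} for nilpotent tridiagonal matrices and \cite{XBC} for inverse problems for non-selfadjoint tridiagonal matrices. The point of the proof is that one extra node restores positivity of $J^s$, at the cost of one unit of bandwidth.
\end{remark}

\begin{remark}
If arcs may be switched off, Theorem \ref{thm:radius}\,ii) gives the value $\lceil (N-1)/(2b)\rceil$, in agreement with \cite{DEP}. So, for fixed $b\ge2$ and $N\to\infty$, keeping all arcs active multiplies the least value of $m(L)$ by a factor between $2$ and $2b/(b-1)$. For $b=1$ and $N\ge3$, no optimal Laplacian has all arcs active.
\end{remark}

\section{Examples}\label{Ex}

\begin{example}
Theorem \ref{thm:chord} with $N=5$, $i=2$, is illustrated by
\[
L=\frac1{60}\bmat{
64&-64&0&0&0\\
-1&26&-5&-20&0\\
0&-50&60&-10&0\\
0&0&-25&26&-1\\
0&0&0&-64&64}.
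\]
All nearest-neighbor arcs are active, and there is one further arc, $(2,4)$. With $P=x^2-30x-200$ and $\hP=x+4$, the characteristic polynomial of $60(I-L)$ is
\[
xP^2-500\,P\hP-25000\,\hP^2=x^4(x-60).
\]
So $L$ is optimal. Being an unreduced Hessenberg matrix, it has $m(L)=4$.
\end{example}

\begin{example}
A rectangular grid with at least two rows and two columns is $2$-connected and has no triangle. By Theorem \ref{thm:free}, an optimal Laplacian supported on it uses at most one link in both directions. Now add one diagonal to any one cell. By Theorem \ref{thm:main}, the new graph has an optimal Laplacian that uses every link in both directions, whatever the size of the grid.
\end{example}

\section{Conclusions}
We have shown that the classification of optimal tridiagonal Laplacians in \cite{DEP} extends to all networks without directed triangles. On a $2$-connected graph this hypothesis is sharp: one triangle is enough for an optimal Laplacian with every arc active. For full bands with $b\ge2$, we also bounded the least size of the largest Jordan block from both sides.

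Three questions remain open. For graphs with cut nodes, we have a sufficient condition and two necessary ones, but no general characterization. The two bounds in Theorem \ref{thm:band} do not in general coincide. Finally, our constructions are perturbative, and they give no lower bound on the smallest weight.

\begin{thebibliography}{99}

\bibitem{BP}
A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. Philadelphia: SIAM, 1994.

\bibitem{DEP}
L. Dieci, C. Elia, and A. Pugliese, ``On the optimal Laplacian Jordan structure for synchronizability,'' arXiv:2608.07286, 2026.

\bibitem{Drew}
J. H. Drew, C. R. Johnson, D. D. Olesky, and P. van den Driessche, ``Spectrally arbitrary patterns,'' \emph{Linear Algebra Appl.}, vol. 308, pp. 121--137, 2000.

\bibitem{Duarte}
A. Leal Duarte, ``Construction of acyclic matrices from spectral data,'' \emph{Linear Algebra Appl.}, vol. 113, pp. 173--182, 1989.

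\bibitem{FHLS}
S. M. Fallat, H. T. Hall, J. C.-H. Lin, and B. L. Shader, ``The bifurcation lemma for strong properties in the inverse eigenvalue problem of a graph,'' \emph{Linear Algebra Appl.}, vol. 648, pp. 70--87, 2022.

\bibitem{FishSun}
J. Fish and J. Sun, ``Construction, sensitivity index, and synchronization speed of optimal networks,'' arXiv:1711.11054, 2017.

\bibitem{LEC}
A. Lempel, S. Even, and I. Cederbaum, ``An algorithm for planarity testing of graphs,'' in \emph{Theory of Graphs (Rome, 1966)}. New York: Gordon and Breach, 1967, pp. 215--232.

\bibitem{LUL}
S. Lu, J. Urschel, and J. Liu, ``A class of optimal directed graphs for network synchronization,'' arXiv:2503.23564, 2025.

\bibitem{MS}
K. H. Monfared and B. L. Shader, ``Construction of matrices with a given graph and prescribed interlaced spectral data,'' \emph{Linear Algebra Appl.}, vol. 438, pp. 4348--4358, 2013.

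\bibitem{NM2006}
T. Nishikawa and A. E. Motter, ``Maximum performance at minimum cost in network synchronization,'' \emph{Physica D}, vol. 224, pp. 77--89, 2006.

\bibitem{NM2010}
T. Nishikawa and A. E. Motter, ``Network synchronization landscape reveals compensatory structures, quantization, and the positive effect of negative interactions,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 107, pp. 10342--10347, 2010.

\bibitem{PC}
L. M. Pecora and T. L. Carroll, ``Master stability functions for synchronized coupled systems,'' \emph{Phys. Rev. Lett.}, vol. 80, pp. 2109--2112, 1998.

\bibitem{XBC}
W.-R. Xu, N. Bebiano, and G.-L. Chen, ``On the construction of real non-selfadjoint tridiagonal matrices with prescribed three spectra,'' \emph{Electron. Trans. Numer. Anal.}, vol. 51, pp. 363--386, 2019.

\end{thebibliography}

\end{document}
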